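# Dynamic Fair Division from Comparisons: Persistent Disagreement Suffices for Envy-Freeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Indivisible items arrive one at a time and must be allocated on arrival to $n$ agents with additive values in $[0,1]$. The algorithm can only ask agents to compare the fresh item with earlier ones. Benadè, Halpern and Psomas showed that comparisons give envy-freeness with high probability when items are i.i.d. and agents are independent. We remove both assumptions.

Let an adversary choose each item's joint value distribution, depending on the past, from an unknown closed family of distributions with continuous marginals. If no member of the family gives two agents the same ranking, then one comparison per agent per item makes the allocation exactly envy-free at all large times, almost surely. No weaker condition on the rankings suffices. One remembered item per agent is enough against an oblivious adversary. Against an adaptive adversary, any memory bound tending to infinity is enough, and no constant bound works for all families.

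With full rankings, we give a deterministic online algorithm that simulates any rule allowed to postpone a limited number of decisions. Its instance-dependent error after $T$ items is optimal among deterministic algorithms up to a factor $O(\sqrt{\log T})$. Consequently, a truthful agent whose values contain private noise of width $\sigma$ envies nobody with high probability after $\mathrm{poly}(n/\sigma)$ items, even if the adversary is adaptive and the other agents lie.

## 1 Introduction

A food rescue service must send each donation somewhere as soon as it arrives. Its recipients can rarely put a number on a donation, but they can say whether it is better than an earlier one. Benadè, Halpern and Psomas [BHP22] showed that such answers go a long way. With one remembered item per agent, their algorithm is envy-free and approximately efficient with high probability.

Their approach is to learn quantiles. It needs a fixed distribution to learn, and it uses independence to make the agents' quantiles symmetric. But donations change with the season, recipients have related needs, and donors react to earlier decisions. Some assumption is unavoidable, since an unrestricted adaptive adversary forces envy polynomial in the number of items even when values are visible [BKP+24]. We ask which assumption comparisons actually need.

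### 1.1 Our Contribution

Call two agents *twins* under a distribution if they almost surely rank two independent items in the same way. Consider an adversary that picks each item's distribution from a closed family with continuous marginals.

Our main result (Theorem 8) is that **twins are the only obstacle**. If no member of the family has twins, one algorithm, which knows nothing about the family and asks each agent one comparison per item, is almost surely envy-free from some time on.

| Adversary | Memory per agent | Envy-free for every such twin-free family? |
|---|---|---|
| Oblivious | one item | Yes (Theorem 8) |
| Adaptive | any constant | No (Theorem 7) |
| Adaptive | any bound tending to infinity | Yes (Theorem 8) |

The algorithm estimates no quantiles. It works on arbitrary sequences that satisfy a combinatorial condition, *persistent disagreement*, and so also covers twin-free stationary ergodic inputs with continuous marginals. A variant with memory one additionally keeps the bounded-memory efficiency guarantees of [BHP22] whenever the input comes from their model (Theorem 11).

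These results are asymptotic, for fixed $n$ and a fixed family. With full rankings we obtain polynomial bounds. The tool is a simulation theorem (Theorem 4). If a rule may keep $L$ items waiting, an online algorithm can reproduce agent $i$'s value for each of its bundles up to
$$O\Big(\sqrt{LT\,(G_i(T)+\log nT)}\Big)$$
on every input. Here $G_i(T)$ sums, over the items, the difference in value between the item's two neighbors in $i$'s ranking when it arrives. Theorem 3 gives a nearly matching deterministic lower bound.

Simulating a suitable batch rule protects every truthful agent with private noise, whatever the others report (Theorem 5). It also gives near-optimal welfare when all agents are noisy and symmetric, even against an adaptive adversary.

### 1.2 Related Work

The closest work is [BHP22]. Its journal version also treats a common value plus i.i.d. noise. Envy-freeness for random values goes back to Dickerson et al. [DGK+14]. For correlated agents and i.i.d. items, Benadè et al. [BKP+24] and Halpern et al. [HPVX25] give online algorithms that see values.

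Offline, Dang et al. [DHM+26] obtain envy-freeness for i.i.d. items from approximate values, provided no two agents have proportional values. Halpern, Psomas and Zhang [HPZ26] obtain it for two correlated agents whose rankings are not perfectly dependent. Our condition is of the latter kind, but applies online, to any number of agents, and to changing distributions.

Bai et al. [BFGP22] study smoothed fair division offline, and Haghtalab, Roughgarden and Shetty [HRS21] study smoothed adaptive adversaries. Amanatidis et al. [AGMP26] show that a buffer helps to maintain envy-freeness up to one item. Theorem 4 bounds what a buffer can add in value.

We borrow several techniques. Controlling envy through rank thresholds appears in [JKS19]. Our simulation is a form of approachability [Bla56], written in the betting style of defensive forecasting [VTS05]. Its prior on thresholds follows the idea of [BPS09], and its dependence on $L$ is familiar from learning with delays [WO02]. The nested intervals in our lower bounds are the standard obstacle to learning thresholds [Lit88]. The Borda rule of Section 3 resembles the pairwise exchange mechanisms of [SP23].

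## 2 Preliminaries

There is a set $N$ of $n\ge2$ agents. Item $t=1,2,\dots$ has values $v_t=(v_{1,t},\dots,v_{n,t})\in[0,1]^n$ and is allocated irrevocably on arrival. Values are additive. Let $A_i^T$ be agent $i$'s bundle after $T$ items, and let
$$s_{ij}(T)=v_i(A_i^T)-v_i(A_j^T).$$
The allocation is *envy-free* (EF) if every $s_{ij}(T)\ge0$. An algorithm is *strongly EF* if almost surely $\liminf_T s_{ij}(T)/T>0$ for all $i\ne j$. It is then almost surely EF at all large times, and hence EF with probability tending to one.

An allocation is *$\alpha$-PO* if no allocation multiplies every agent's utility by at least $1/\alpha$. It is *$\alpha$-welfare-maximizing* if its sum of utilities is at least $\alpha$ times the optimum.

**Information.** Each agent has a strict ranking of the items that is consistent with her values, with ties broken arbitrarily. With *unbounded memory*, each agent reports the position of the fresh item among all earlier items. With *memory $m(t)$*, the algorithm stores at most $m(t)$ past items per agent at time $t$, and an agent can compare the fresh item only with those stored for her. Only the fresh item can enter memory. Counters are not charged to memory. Reports are truthful unless stated otherwise.

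**Adversaries.** The *history* consists of all past values, reports, allocations and coin tosses. An *adaptive* adversary chooses the law of $v_t$ as a function of the history. An adversary is *oblivious* if the input is independent of the algorithm's coins; its items may still depend on one another. A *$\mathcal D$-adversary* always chooses the conditional law of $v_t$ from the family $\mathcal D$.

We call $\mathcal D$ *regular* if it is closed under weak convergence, and therefore compact, and all its members have continuous marginals. It is *twin-free* if no member has twins. For example, the distributions with joint density at most a given constant form a regular, twin-free family.

**Noise.** For $\sigma\in(0,1]$, agent $i$ is *$\sigma$-noisy* if she is truthful and $v_{i,t}$ has density at most $1/\sigma$ given the history and the other agents' reports on item $t$. An example is an adversarial base value plus private uniform noise on $[0,\sigma]$.

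In the *symmetric model*, all agents are truthful, $v_t$ is exchangeable given the history, and each coordinate has density at most $1/\sigma$ given the history and the other coordinates.

**The strong law.** We use the following standard form. If $X_k$ are martingale differences with $|X_k|=O(w_k)$, where $w_k\ge1$ and $\sum_k w_k^2/(w_1+\dots+w_k)^2<\infty$, then $\sum_{k\le K}X_k=o(\sum_{k\le K}w_k)$ almost surely. It applies to single items and to the batches and epochs below.

## 3 Ideal Batch Algorithms

We begin with two rules that are allowed to wait. Cut the items into consecutive batches, where a batch starting at item $t$ has length $\ell=\lceil t^{1/4}\rceil$. Let $\rho_i(t)\in\{1,\dots,\ell\}$ be $i$'s reported rank of $t$ within its batch, with $\ell$ the best. Let $\bar\rho(t)$ be the average of these ranks over the agents.

When a batch ends, a rule assigns each of its items a probability vector $y_t$ over the agents. The *surplus of $i$ over $j$* in the batch is $\sum_t v_{i,t}(y_{i,t}-y_{j,t})$.

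The *Borda rule* sets
$$y^B_{i,t}=\frac1n+\frac{\rho_i(t)-\bar\rho(t)}{n\ell}.$$

**Lemma 1.** *Under the Borda rule, a truthful agent $i$ has nonnegative surplus over every $j\neq i$ in every batch. If $i$ is $\sigma$-noisy and $\ell\ge72/\sigma$, its expectation given the history before the batch is at least $\sigma^2\ell/(20000n)$.*

*Guarded rank maximization*, denoted $y^R$, tentatively gives each item to an agent who ranks it highest. It then checks, for all $i,j,q$, that among $i$'s top $q$ items in the batch, $j$ receives at most $\ell^{4/5}$ more than $i$ does. If a check fails, it divides every item of the batch equally.

**Lemma 2.** *Under $y^R$, a truthful agent has surplus at least $-\ell^{4/5}$ in every batch. In the symmetric model, almost surely, $y^R$ gives all but $o(T)$ of the first $T$ items to the agent with the highest value.*

## 4 Unbounded Memory

We now remove the waiting. A *target with buffer $L$* announces probability vectors $y_t$ for items that the online algorithm has already allocated. It may do so in any order and by any rule, provided at most $L$ arrived items, including the fresh one, are unannounced at any moment. Write $v_i(Y_j^T)=\sum_t v_{i,t}y_{j,t}$, summed over the items announced by the end of step $T$.

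Let $\Delta_{i,t}$ be $i$'s value for the earlier item ranked just above $t$, minus her value for the earlier item ranked just below $t$. A missing upper neighbor has value 1, and a missing lower neighbor has value 0. Put $G_i(T)=\sum_{t\le T}\Delta_{i,t}$.

This quantity limits how well a target can be followed.

**Theorem 3.** *Let $n=2$, and let $P,L\ge1$ and $T\ge8PL$ be integers. For every deterministic online algorithm that sees only rankings and announcements, there are an input with $G_1(T),G_2(T)\le P\lceil\log_2T\rceil$ and a target with buffer $L$ such that*
$$\max_i|v_i(A_1^T)-v_i(Y_1^T)|\ge\sqrt{PLT}/100 .$$

Our algorithm imagines bettors who wager that the allocation will deviate from the target on the items above some threshold. It allocates so that their total wealth cannot grow.

**Algorithm 1.** A *bettor* is a tuple $b=(i,j,\epsilon,u,\eta)$, with $i,j\in N$, $\epsilon\in\{-1,1\}$, $u\in(0,1)$ and $\eta\in\{\frac12,\frac14,\dots\}$. Bettors carry the product probability measure that is uniform on $(i,j,\epsilon,u)$ and gives rate $\eta$ mass $\eta$. Each starts with wealth $F_b=1$ and ignores all items $t<1/\eta$. Let $e_j$ be the $j$th unit vector.

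1. When $t$ arrives, give it, for each agent $i$, a label $\lambda_{i,t}$ equal to the midpoint of the labels of its two neighbors in her ranking. Missing lower and upper neighbors have labels 0 and 1. Put $\phi_{b,t}=\epsilon\,\mathbb I[\lambda_{i,t}>u]\,e_j$.
2. Each participating bettor stakes $z_{b,t}=\eta F_b$, which is subtracted from $F_b$. The others have $z_{b,t}=0$.
3. Give $t$ to an agent $a_t$ whose coordinate in $\int z_{b,t}\phi_{b,t}\,db$ is smallest.
4. When $y_t$ is announced, let $d_t$ be the number of other announcements since $t$ arrived, and let $r_{b,t}=\langle\phi_{b,t},e_{a_t}-y_t\rangle$. Multiply the wealth of each bettor who staked on $t$ by $1+\eta(1+r_{b,t})(1+2\eta)^{-d_t}$.

Wealth is constant in $u$ between consecutive labels, and only $O(\log t)$ rates participate. Each step therefore takes polynomially many arithmetic operations. The algorithm need not know $T$, $L$ or $G_i$.

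**Theorem 4.** *Suppose the target has buffer $L$ up to time $T$. On every input, for every truthful agent $i$ and every $j$, Algorithm 1 satisfies*
$$|v_i(A_j^T)-v_i(Y_j^T)|=O\Big(\sqrt{LT\,(G_i(T)+\ln nT)}\Big),$$
*where the constant is absolute.*

Applying this to the rules of Section 3 gives the following.

**Theorem 5.** *Fix $\gamma\in(0,1]$ and run Algorithm 1 with target $\gamma y^B+(1-\gamma)y^R$. There are absolute constants $c,C>0$ for which the following hold.*

*(a) Against any adaptive adversary, if $i$ is $\sigma$-noisy and $T\ge C(n/(\gamma\sigma^2))^{20}$, then with probability at least $1-\exp(-cT^{1/5})$ we have $s_{ij}(T)\ge c\gamma\sigma^2T/n$ for all $j\ne i$. The other agents need not be truthful.*

*(b) In the symmetric model, the allocation is almost surely $(1-2\gamma)$-welfare-maximizing for all large $T$.*

We have not optimized the exponent. The remaining ingredient of the proof is that noise keeps $G_i$ small.

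**Lemma 6.** *If $i$ is $\sigma$-noisy, then $G_i(T)\le3\sqrt{T/\sigma}+T^{3/5}$ with probability at least $1-\exp(-T^{1/5}/2)$.*

## 5 Bounded Memory

We turn to a single comparison per agent, and drop the noise assumption. We first record three limits.

**Theorem 7.**

*(a) Suppose $D$ has continuous marginals and a pair of twins. There is a distribution with continuous marginals whose i.i.d. draws have the same law of rankings as those of $D$, and almost surely admit no EF allocation at any time $T\ge1$.*

*(b) For $n=2$ and every constant $m$, there is a regular, twin-free $\mathcal D$ such that every algorithm with memory $m$ has $\limsup_T\Pr[\mathrm{EF}]\le1/2$ against some adaptive $\mathcal D$-adversary.*

*(c) For $n=2$, there are a twin-free family $\mathcal D$ with continuous marginals, which is not closed, and an oblivious $\mathcal D$-adversary against which every algorithm, even with unbounded memory, has $\limsup_T\Pr[\mathrm{EF}]\le1/2$.*

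The idea behind our algorithm is as follows. Fix any stored items. Suppose one fresh item beats the stored item for exactly the agents in a set $S$, and another does so for exactly $N\setminus S$. Favoring $S$ on the first item and $N\setminus S$ on the second, by equal amounts, is a trade that creates no envy in expectation.

The algorithm must make the first half of this trade without knowing whether the second will come. It therefore slowly reduces the advantage given to a set that occurs more often than its complement.

**Algorithm 2.** Epoch $k=1,2,\dots$ consists of $W=k^6$ items and uses $M_k\le k$ *markets*. Let $\eta=k^{-3}$. At the start of the epoch, each market has one empty memory slot per agent, and a weight $p(S)=1/2$ for every $S\subseteq N$. For each item:

1. Choose a market uniformly at random. If it has an empty slot, allocate uniformly at random and go to step 4.
2. Ask each agent to compare the item with her stored item in this market. Let $S$ be the set of agents who prefer the fresh item. Give it to agent $i$ with probability
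$$x_i=\frac1n\Big(1+p(S)\big(\mathbb I[i\in S]-|S|/n\big)\Big).$$
3. In this market, transfer the amount $\eta\,p(S)$ from $p(S)$ to $p(N\setminus S)$.
4. Every empty slot of every market independently stores the item with probability $1/W$.

The weights stay in $[0,1]$ and satisfy $p(S)+p(N\setminus S)=1$. In particular, $x$ is a probability vector.

**Theorem 8.** *Let $\mathcal D$ be regular and twin-free.*

*(a) With $M_k=1$, Algorithm 2 has memory one and is strongly EF against every oblivious $\mathcal D$-adversary. It is also strongly EF on every oblivious stationary ergodic input whose one-item law has continuous marginals and no twins.*

*(b) Let $m(t)$ be a nondecreasing, unbounded sequence of positive integers, and let $t_k$ be the first item of epoch $k$. With $M_k=\min\{k,m(t_k)\}$, Algorithm 2 has memory $m(t)$ and is strongly EF against every adaptive $\mathcal D$-adversary.*

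The proof passes through a property of individual sequences. A *$\delta$-witness* for agents $i,j$ consists of items $a,b,r_1,\dots,r_n$ such that:

- $i$ and $j$ rank $a$ and $b$ oppositely;
- for every agent $h$, the value $v_{h,r_h}$ lies between $v_{h,a}$ and $v_{h,b}$, at distance more than $\delta$ from both.

The items may arrive in any order, and the $r_h$ may coincide. A sequence has *persistent disagreement* if, for all $i\ne j$, there are $\delta>0$ and $H$ such that the times $t$ for which $\{t,\dots,t+H-1\}$ contains a $\delta$-witness have positive lower density.

Theorem 8 follows at once from the next two lemmas.

**Lemma 9.** *Each input in Theorem 8 almost surely has persistent disagreement.*

**Lemma 10.** *Suppose that $M_k\to\infty$, or that $M_k=1$ and the adversary is oblivious. Almost surely, if the input has persistent disagreement, then Algorithm 2 has $\liminf_T s_{ij}(T)/T>0$ for all $i\neq j$.*

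Finally, this robustness is compatible with efficiency. We mix Algorithm 2 with a guarded version of the threshold algorithm of [BHP22].

**Algorithm 3.** Fix $\gamma\in(0,1)$, and allocate the first item arbitrarily. Each epoch $k\ge2$ is, independently with probability $\gamma$, an epoch of Algorithm 2 with one market. Otherwise it is a *threshold epoch*, with two phases.

1. Run $k^2$ trials of $k^3+1$ items each, allocating uniformly. In a trial, each agent who has not yet accepted an item in this epoch stores the first item and compares the other $k^3$ with it. She accepts it if the fraction that beat it is within $2/k$ of $1/n$. An agent who never accepts keeps her last candidate.
2. Give each remaining item to a uniformly random agent who prefers it to her stored item, or to a uniformly random agent if there is none. Let $x_t$ be this lottery. If the running sum of $x_{i,t}-x_{j,t}$ in this phase exceeds $W/\sqrt k$ for some $i,j$, allocate uniformly for the rest of the epoch.

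**Theorem 11.** *Algorithm 3 has memory one and is strongly EF on all inputs in Theorem 8(a). If items are i.i.d. and agents are independent with continuous marginals, it is almost surely $(1-1/e-\gamma)$-PO for all large $T$. If the marginals are also identical, it is almost surely $(1-1/e-\gamma)$-welfare-maximizing for all large $T$.*

## 6 Conclusion

For regular families, envy-freeness from comparisons needs only that no two agents share a ranking. Our bounds for one comparison are worse than exponential in $n$, and we do not know whether the polynomial rate of Theorem 5 is possible with memory one. The optimal dependence on $\sigma$ with full rankings is also open.

## References

[AGMP26] G. Amanatidis, G. Giaconi, E. Markakis, N. Protopapas. Online fair division meets reordering buffers. NeurIPS 2026.

[BFGP22] Y. Bai, U. Feige, P. Gölz, A. Procaccia. Fair allocations for smoothed utilities. EC 2022.

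[BHP22] G. Benadè, D. Halpern, A. Psomas. Dynamic fair division with partial information. NeurIPS 2022. Journal version: *Operations Research* 73(4), 2025.

[BKP+24] G. Benadè, A. Kazachkov, A. Procaccia, A. Psomas, D. Zeng. Fair and efficient online allocations. *Operations Research*, 2024.

[Bla56] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.

[BPS09] S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. COLT 2009.

[DGK+14] J. Dickerson, J. Goldman, J. Karp, A. Procaccia, T. Sandholm. The computational rise and fall of fairness. AAAI 2014.

[DHM+26] T. Dang, D. Halpern, A. Makur, A. Psomas, J. Singh, P. Verma. Fair division under inaccurate preferences. arXiv:2602.24169.

[HPVX25] D. Halpern, A. Psomas, P. Verma, D. Xie. Online envy minimization and multicolor discrepancy: equivalences and separations. arXiv:2502.14624.

[HPZ26] D. Halpern, A. Psomas, S. Zhang. Truthful fair division under stochastic valuations. arXiv:2602.12359.

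[HRS21] N. Haghtalab, T. Roughgarden, A. Shetty. Smoothed analysis with adaptive adversaries. FOCS 2021.

[JKS19] H. Jiang, J. Kulkarni, S. Singla. Online geometric discrepancy for stochastic arrivals with applications to envy minimization. Preprint, 2019.

[Lit88] N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.

[SP23] P. Shende, M. Purohit. Strategy-proof and envy-free mechanisms for house allocation. *J. Economic Theory*, 2023.

[VTS05] V. Vovk, A. Takemura, G. Shafer. Defensive forecasting. AISTATS 2005.

[WO02] M. Weinberger, E. Ordentlich. On delayed prediction of individual sequences. *IEEE Trans. Information Theory*, 2002.

# Appendix

## A Proofs Missing from Section 3

### A.1 Proof of Lemma 1

Fix a batch and agents $i\ne j$. A rank is one plus the number of items beaten. Grouping terms by pairs of items, the surplus equals
$$\frac1{n\ell}\sum_t v_{i,t}\big(\rho_i(t)-\rho_j(t)\big)=\frac1{n\ell}\sum_{s<t}|v_{i,s}-v_{i,t}|\cdot\mathbb I[i,j\text{ rank }s,t\text{ oppositely}].\tag{1}$$
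This is nonnegative.

Now let $i$ be $\sigma$-noisy. Let $\Phi_t$ be the CDF of $v_{i,t}$ given the history and the others' reports on $t$. It is $(1/\sigma)$-Lipschitz. Call a pair $s<t$ *open* if $\Phi_t(v_{i,s})\in[1/4,3/4]$.

The conditioning determines whether the pair is open and how $j$ ranks it. For an open pair and $0\le z\le\sigma/4$, each of the events $v_{i,t}>v_{i,s}+z$ and $v_{i,t}<v_{i,s}-z$ has conditional probability at least $1/4-z/\sigma$. Integrating over $z$, an open pair contributes at least $\sigma/32$ in conditional expectation to the last sum in (1).

It remains to count open pairs. Split $[0,1]$ into $K=\lceil8/\sigma\rceil\le9/\sigma$ equal cells. Call $t$ *central* if $\Phi_t(v_{i,t})\in[3/8,5/8]$. The number $Z$ of central items has mean $\ell/4$. By the Lipschitz bound, two central items in the same cell form an open pair. By convexity there are at least $Z^2/(2K)-Z/2$ such pairs. Since $\ell\ge8K$, their expected number is at least
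$$\frac{\ell^2}{32K}-\frac\ell8\ge\frac{\ell^2}{64K}\ge\frac{\sigma\ell^2}{576}.$$
The expected surplus is therefore at least $\sigma^2\ell/(18432n)$. ∎

### A.2 Proof of Lemma 2

The items with $v_{i,t}>\theta$ are $i$'s top $q$ items for some $q$. Integrating the checked inequality over $\theta\in[0,1]$ gives the first claim. Equal division has surplus zero.

For the second claim, fix a batch and condition on the preceding history. All estimates below are uniform in that history. Let $y^*$ give each item to its highest-value agent, who is almost surely unique.

We first compare the tentative allocation with $y^*$. Let $w_{i,q}$ be $i$'s $q$th smallest value in the batch, and let $N_i(\theta)$ count her values above $\theta$. By exchangeability, $N_i(\theta)-N_j(\theta)$ is a sum of $\ell$ martingale differences in $[-1,1]$. Hence
$$\mathbb E\sum_q|w_{i,q}-w_{j,q}|=\int_0^1\mathbb E|N_i(\theta)-N_j(\theta)|\,d\theta\le\sqrt\ell .$$
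Suppose $t$ tentatively goes to $j$, while $i$ has the highest value. With $q=\rho_i(t)\le\rho_j(t)$, the welfare lost is at most $w_{i,q}-w_{j,q}$. Each triple $(i,j,q)$ occurs at most once, so the expected total loss is at most $n^2\sqrt\ell$.

The expected number of items on which two agents' values are within $\ell^{-1/4}$ is at most $n^2\ell^{3/4}/\sigma$. Every other item on which the allocations differ loses at least $\ell^{-1/4}$. They therefore differ on at most $2n^2\ell^{3/4}/\sigma$ items in expectation. By Markov's inequality, they differ on at most $\ell^{4/5}/4$ items with probability $1-o(1)$.

We next show that the checks pass. Given the history before $t$,
$$\Pr[v_{i,t}>\theta,\ y^*_{j,t}=1]\le\Pr[v_{j,t}>\theta,\ y^*_{j,t}=1]=\Pr[v_{i,t}>\theta,\ y^*_{i,t}=1].$$
By Azuma's inequality and a union bound, the following hold for all $i,j$ with probability $1-o(1)$:

- $\sum_t\mathbb I[v_{i,t}>\theta](y^*_{j,t}-y^*_{i,t})\le\ell^{2/3}$ for every $\theta\in\{0,1/\ell,\dots,1\}$;
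- each interval between consecutive grid points contains at most $\ell^{2/3}$ of $i$'s values.

On these events, every checked difference is at most $2\ell^{2/3}+2\cdot\ell^{4/5}/4\le\ell^{4/5}$ for large $\ell$. So $y^R$ differs from $y^*$ on $o(\ell)$ items in conditional expectation. The strong law completes the proof. ∎

## B Proofs Missing from Section 4

### B.1 Proof of Theorem 3

Let $m=\lfloor\sqrt{T/(8PL)}\rfloor\ge1$. We construct the rankings in $P$ phases. After each phase, each agent declares an upper segment of its items *high* (value 1) and the rest *low* (value 0). All items of the next phase lie between her low and high items. The algorithm is deterministic and does not see values, so this process defines a fixed input.

A phase begins with $4m+2$ *fences*, ranked $f_1\prec\dots\prec f_{4m+2}$ by both agents. They arrive median first, and then recursively on both sides. The target immediately copies the algorithm on each fence. For $h=0,\dots,2m$, *level $h$* consists of $f_{2h+1}$, $f_{2h+2}$ and everything later ranked between them.

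Start with $k=0$. While $|k|<m$ and fewer than $2m^2$ groups have been sent, send a group of $L$ items that both agents rank inside level $m-k$. Suppose the algorithm gives a fraction $a$ of them to agent 1. Let $\epsilon=1$ if $a\ge1/2$, and $\epsilon=-1$ otherwise. Announce $y_{1,t}=a-\epsilon/2$ for the whole group, and add $\epsilon$ to $k$. In this group, agent 1 has received $\epsilon L/2$ more items than her target.

Suppose the phase ends after $g$ groups, with states $k_0=0,\dots,k_g=k$. If agent 2 declares the levels $h,\dots,2m$ high, the phase contributes $\frac L2\sum_q\epsilon_q\mathbb I[m-k_{q-1}\ge h]$ to $v_2(A_1)-v_2(Y_1)$. Its average over $h=1,\dots,2m$ is
$$\frac L2\sum_{q=1}^g\epsilon_q\frac{m-k_{q-1}}{2m}=\frac L2\Big(\frac k2+\frac{g-k^2}{4m}\Big),$$
because $2\sum_q\epsilon_qk_{q-1}=k^2-g$. Agent 2 chooses an $h$ attaining at least this average.

Agent 1 declares the whole phase high if $k<0$, and low otherwise. The phase then contributes $-\frac L2\max\{0,-k\}$ to $v_1(A_1)-v_1(Y_1)$. Agent 2's contribution exceeds agent 1's by at least
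$$\frac L2\Big(\frac{|k|}2+\frac{g-k^2}{4m}\Big)\ge\frac{Lm}8,$$
since $|k|\le m$, and either $|k|=m$ or $g=2m^2$. After $P$ phases, some agent's error is at least $PLm/16\ge\sqrt{PLT}/100$.

Each phase has at most $8m^2L$ items. Pad to $T$ items inside an existing level, with the target copying the algorithm.

An item has $\Delta_{i,t}\ne0$ only if it arrives at the boundary between $i$'s low and high items. Only fences can do so. Those that do lie on one path of a balanced search tree, so there are at most $\lceil\log_2(4m+3)\rceil\le\lceil\log_2T\rceil$ per phase. ∎

### B.2 Proof of Theorem 4

We may assume $L\le T$. We first bound the total wealth. Since $r_{b,t}\in[-1,1]$, an announcement multiplies wealth by at most $1+2\eta$. Just before $y_t$ is announced, a bettor who staked on $t$ therefore has $\eta F_b\le z_{b,t}(1+2\eta)^{d_t}$. The announcement adds at most $z_{b,t}(1+r_{b,t})$ to her wealth. Thus
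$$F_b\le1+\sum_{t\text{ announced}}z_{b,t}r_{b,t}.$$
By step 3, $\int z_{b,t}r_{b,t}\,db\le0$ for every probability vector $y_t$. It follows that
$$\int F_b\,db\le1.\tag{2}$$

Next, we bound one bettor's wealth from below. The quantity $w=\eta(1+r_{b,t})(1+2\eta)^{-d_t}$ lies in $[0,2\eta]$ and is at least $\eta(1+r_{b,t})-4\eta^2d_t$. We also have $\ln(1+w)\ge w-2\eta^2$ and $\ln(1-\eta)\ge-\eta-\eta^2$.

At most $L$ items wait during each announcement, so $\sum_td_t\le LT$. At most $L$ items are unannounced at the end, and the bettor ignores fewer than $1/\eta$ items. Summing the logarithms and rearranging gives
$$\sum_{t\text{ announced}}r_{b,t}\le L+\frac{1+\ln F_b}{\eta}+7\eta LT.\tag{3}$$

Now fix $\theta\in(0,1)$. Let $J$ be the open interval that separates the labels of items with $v_{i,t}\le\theta$ from those with $v_{i,t}>\theta$. Initially $J=(0,1)$. It is halved exactly when the fresh item's lower neighbor has value at most $\theta$ and its upper neighbor has value above $\theta$. If this happens $\kappa(\theta)$ times by time $T$, then
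$$|J|=2^{-\kappa(\theta)}\qquad\text{and}\qquad\int_0^1\kappa(\theta)\,d\theta=G_i(T).$$

For fixed $i,j,\epsilon,\eta$, all bettors with $u\in J$ have $\mathbb I[\lambda_{i,t}>u]=\mathbb I[v_{i,t}>\theta]$ for every $t\le T$. They have the same wealth, which by (2) is at most $2n^22^{\kappa(\theta)}/\eta$.

Substitute this into (3), integrate over $\theta$, and use both signs $\epsilon$. Adding $L$ for the unannounced items, we obtain for every rate $\eta$
$$|v_i(A_j^T)-v_i(Y_j^T)|\le2L+\frac{1+\ln(2n^2/\eta)+G_i(T)}\eta+7\eta LT.$$

Let $\Gamma=G_i(T)+\ln nT\ge1$. If $\Gamma\ge LT/4$, the trivial bound $T$ suffices. Otherwise, choose a rate between $\frac12\sqrt{\Gamma/(LT)}$ and $\sqrt{\Gamma/(LT)}$. Then $1/\eta\le2T$, and each term is $O(\sqrt{LT\Gamma})$. ∎

### B.3 Proof of Lemma 6

Agent $i$'s earlier values cut $[0,1]$ into intervals. Almost surely, $v_{i,t}$ splits one of them into parts of lengths $a_t\le b_t$, with $a_t+b_t=\Delta_{i,t}$. The sum of the squared lengths falls by $2a_tb_t\ge a_t\Delta_{i,t}$. Hence $\sum_ta_t\Delta_{i,t}\le1$, and for any $z>0$ the items with $a_t>z$ contribute at most $1/z$ to $G_i(T)$.

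Given the history, the value lands in a particular interval and within $z$ of one of its ends with probability at most $2z/\sigma$. The lengths sum to one, so $\Delta_{i,t}\mathbb I[a_t\le z]$ has conditional mean at most $2z/\sigma$. Take $z=\sqrt{\sigma/T}$ and apply Azuma's inequality. ∎

### B.4 Proof of Theorem 5

Fix $T$ as in (a), with $C$ sufficiently large. Up to time $T$, the target has buffer at most $2T^{1/4}$. On the event of Lemma 6, $G_i(T)+\ln nT=O(T^{3/5})$. Theorem 4 then bounds each of $i$'s simulation errors by $O(T^{37/40})$.

The completed batches that start after $T/2$ contain at least $T/3$ items, and each has length at least $72/\sigma$. By Lemma 1, the conditional means of their Borda surpluses sum to at least $\sigma^2T/(60000n)$. By (1), each surplus lies in $[0,\ell/n]$, and $\sum\ell^2\le2T^{5/4}$. Azuma's inequality shows that their total is at least $\sigma^2T/(120000n)$, except with probability $\exp(-\Omega(\sigma^4T^{3/4}))$. The other batches have nonnegative Borda surplus.

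By Lemma 2, $y^R$ has total surplus at least $-\sum\ell^{4/5}=-O(T^{19/20})$. Therefore
$$s_{ij}(T)\ge\frac{\gamma\sigma^2T}{120000\,n}-O(T^{19/20}).$$
The lower bound on $T$ and a union bound over $j$ give (a).

In the symmetric model, every agent is $\sigma$-noisy. By Lemma 6 and Borel–Cantelli, all simulation errors are almost surely $o(T)$. Lemma 2 then shows that welfare is at least $1-\gamma$ times the optimum, minus $o(T)$. Each value has conditional mean at least $\sigma/2$, so the optimum is at least $(\sigma/2-o(1))T$. This gives (b). ∎

## C Proofs Missing from Section 5

### C.1 Proof of Theorem 7

**Part (a).** Let $i,j$ be twins. Let $X,X'$ be independent draws from $D$, and let $F_h$ be the marginal CDFs. Almost surely,
$$F_i(X_i)=\Pr[X'_i<X_i\mid X]=\Pr[X'_j<X_j\mid X]=F_j(X_j).$$
Replacing every value $X_h$ by $F_h(X_h)$ almost surely preserves all rankings. Agents $i$ and $j$ now have identical values, which are i.i.d. uniform across items. Envy-freeness requires their bundles to be nonempty and of equal value. Almost surely, no two disjoint nonempty sets of items have equal value.

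**Part (b).** Split $[0,1]$ into $2m+1$ equal open intervals. At each step, one of them contains no agent's value for an item stored for her. The adversary draws both values independently and uniformly from such an interval. The resulting family is finite, regular and twin-free.

**Part (c).** Let $I_t=(\frac14-4^{-t},\frac14-4^{-t-1})$. Draw all values independently, with those of item $t$ uniform on $I_t\cup(1-I_t)$. Whichever part a fresh value falls in, it is above the agent's earlier values below $1/2$, and below her earlier values above $1/2$.

In both (b) and (c), the history determines every possible answer about the fresh item. Moreover, $Z_t=v_{1,t}-v_{2,t}$ is independent of the history, symmetric, and has variance bounded away from zero.

Let $\epsilon_t=1$ if agent 1 receives $t$, and $\epsilon_t=-1$ otherwise. This sign depends only on the history and fresh coins. The variables $\epsilon_tZ_t$ are therefore independent and distributed as the $Z_t$. Envy-freeness requires
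$$s_{12}(T)+s_{21}(T)=\sum_{t\le T}\epsilon_tZ_t\ge0,$$
and by the central limit theorem this has probability tending to $1/2$. ∎

### C.2 Proof of Lemma 9

Fix $i\ne j$ and a distribution $D$ with continuous marginals and no twins. Draw $a,b,r_1,\dots,r_n$ independently from $D$. With positive probability, $i$ and $j$ rank $a,b$ oppositely. Almost surely, $a$ and $b$ have different quantiles for every agent. So, with positive conditional probability, each agent $h$ values $r_h$ strictly between them.

These are finitely many strict inequalities, and they hold at some tuple of points in the support of $D$. Hence there are $\delta,q>0$ and open sets $U_1,\dots,U_{n+2}$, each of $D$-measure greater than $q$, such that one item from each set forms a $\delta$-witness.

For a stationary ergodic input with one-item law $D$, every $U_h$ is almost surely visited. For some $H$, the first $H$ items therefore contain a witness with positive probability. The ergodic theorem gives positive density.

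Now consider a $\mathcal D$-adversary. By the portmanteau theorem, the laws that give every $U_h$ measure greater than $q$ form an open neighborhood of $D$. By compactness, finitely many such neighborhoods, say $J$, cover $\mathcal D$. Take the smallest $q$ and $\delta$ among them. Assign each step to the first neighborhood containing its conditional law.

In a window of $H=Js$ steps, some neighborhood is used at least $s$ times. Condition on the history before the window. The probability that a given neighborhood is used at least $s$ times, while a given one of its sets is missed on the first $s$ uses, is at most $(1-q)^s$. The window thus lacks a witness with probability at most $J(n+2)(1-q)^s$, which is below $1/2$ for large $s$. The strong law over consecutive windows gives positive lower density. ∎

### C.3 Proof of Lemma 10

Fix $i\ne j$. We write $s_{ij}$ as a sum of nonnegative gains plus $o(T)$, and then show that the gains grow linearly.

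**The gains.** Consider a market $\mu$ whose slots are full when $t$ arrives. Let $\tau$ be $i$'s value for her stored item. Let $S$ be the set of agents who prefer $t$ to their stored items, whether or not $\mu$ is chosen. Using the current weights, define
$$g_t^\mu=\frac{p(S)}n\,|v_{i,t}-\tau|\cdot\mathbb I[\text{exactly one of }i,j\text{ is in }S].$$
Set $g_t^\mu=0$ if a slot is empty. Let $\bar g_t$ be the average over the markets.

If a full market $\mu$ is chosen, then
$$v_{i,t}(x_i-x_j)=g_t^\mu+\tau(x_i-x_j).$$
The last term telescopes. Take $S$ with $i\in S$ and $j\notin S$. An answer $S$ contributes $p(S)/n$ to $\sum(x_i-x_j)$ and lowers $p(S)$ by $\eta p(S)$. An answer $N\setminus S$ contributes $-p(N\setminus S)/n$ and raises $p(S)$ by $\eta p(N\setminus S)$. So, over all uses of this market so far,
$$\Big|\sum(x_i-x_j)\Big|=\frac1{n\eta}\Big|\sum_{S:\,i\in S,\,j\notin S}\big(\tfrac12-p(S)\big)\Big|\le2^nk^3 .$$

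The value $\tau$ is fixed within a market, and there are at most $k$ markets. These terms therefore total at most $2^nk^4=o(W)$ in absolute value over any prefix of epoch $k$. The market and the recipient are drawn after $v_t$ is fixed. Applying the strong law to both draws gives, almost surely,
$$s_{ij}(T)=\sum_{t\le T}\bar g_t+o(T).\tag{4}$$

**Rich epochs.** By countability, it suffices to fix rational $\delta,\rho\in(0,1)$ and an integer $H$. We work on the event that windows of length $H$ containing a $\delta$-witness have lower density greater than $\rho$.

Split $[0,1]$ into $\lceil2/\delta\rceil$ equal cells. The *type* of a witness lists the cells of $v_{1,r_1},\dots,v_{n,r_n}$. There are $Q=\lceil2/\delta\rceil^n$ types. Put
$$\beta=\frac{\rho}{16HQ},\qquad K=\lceil\beta W\rceil .$$
An epoch is *rich* if it contains $2K$ disjoint windows with witnesses of one common type.

Suppose at least $\rho W/2$ witness windows start in an epoch. Discard those that leave the epoch, and choose disjoint ones greedily. For large $W$, this leaves at least $\rho W/(4H)\ge2KQ$ windows, so the epoch is rich. The current epoch has length $o(T)$. It follows that completed rich epochs cover at least $(\rho/2-o(1))T$ of the first $T$ items.

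**Lucky markets.** Fix an epoch with $W\ge2$ and a type $(C_1,\dots,C_n)$, and condition only on the earlier epochs. For the analysis, let every slot toss its storing coin at every step, even when it is full.

Call an item *marked* for agent $h$ if her value for it lies in $C_h$. For each of her slots, list separately the coins tossed at marked items and at unmarked items. Extend both lists to length $W$ with auxiliary independent coins of the same bias. The list receiving a coin is determined before the coin is tossed. All entries of all these lists are therefore independent, even against an adaptive adversary.

A market is *lucky* for the type if each of its slots has no success in its unmarked list, and has a success among the first $K$ entries of its marked list. Markets are lucky independently, each with probability
$$\Big[(1-\tfrac1W)^W\big(1-(1-\tfrac1W)^K\big)\Big]^n\ge\pi:=\Big(\frac{1-e^{-\beta}}4\Big)^n .$$

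Suppose the epoch is rich for this type and $\mu$ is lucky for it. Each of the first $K$ windows contains a marked item for every agent. By the end of these windows, every agent $h$ has therefore stored in $\mu$ an item with value in $C_h$.

Consider the witness $a,b,r_1,\dots,r_n$ in one of the next $K$ windows. Agent $h$'s stored value is within $\delta/2$ of $v_{h,r_h}$. It lies between $v_{h,a}$ and $v_{h,b}$, at distance more than $\delta/2$ from both. So the answer sets of $a$ and $b$ are complementary, and each contains exactly one of $i,j$.

Complementary weights sum to one, and a weight changes by at most $\eta$ per item. The two weights appearing in $g_a^\mu$ and $g_b^\mu$ thus sum to at least $1-\eta H$, which is at least $1/2$ for large $k$. Hence $g_a^\mu+g_b^\mu\ge\delta/(4n)$. Summing over the $K$ windows,
$$\sum_{t\text{ in the epoch}}g_t^\mu\ge\frac{\beta\delta}{4n}\,W.\tag{5}$$

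**Case I: $M_k\to\infty$.** By a Chernoff bound and a union bound, with conditional probability at least $1-Q\exp(-\pi M_k/8)$, every type has at least $\pi M_k/2$ lucky markets. This probability tends to one. By the strong law, the exceptional epochs cover $o(T)$ items. Equations (4) and (5) give
$$\liminf_T\frac{s_{ij}(T)}T\ge\frac\rho2\cdot\frac\pi2\cdot\frac{\beta\delta}{4n}>0 .$$

**Case II: $M_k=1$ and the adversary is oblivious.** Condition on the whole input. In each rich epoch, fix a type for which it is rich. The single market is lucky for that type with probability at least $\pi$, independently across epochs. By the strong law, these lucky epochs cover at least $(\pi\rho/2-o(1))T$ items. Equations (4) and (5) again give a positive lower limit. ∎

### C.4 Proof of Theorem 11

We begin with envy-freeness. Consider the second phase of a threshold epoch, and let $\tau$ be $i$'s stored value. If $i$ prefers the fresh item, then $x_{i,t}\ge x_{j,t}$. Otherwise $x_{i,t}\le x_{j,t}$. In both cases $(v_{i,t}-\tau)(x_{i,t}-x_{j,t})\ge0$. By the stopping rule, every prefix of the epoch satisfies
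$$\sum_tv_{i,t}(x_{i,t}-x_{j,t})\ge\tau\sum_t(x_{i,t}-x_{j,t})\ge-W/\sqrt k-1 .$$
Threshold epochs therefore cost $o(T)$ in total. Equation (4) holds as a lower bound, with $\bar g_t=0$ in those epochs. Case II of Lemma 10 now applies with $\gamma\pi$ in place of $\pi$, and Lemma 9 gives strong envy-freeness.

For efficiency, suppose items are i.i.d. and agents are independent with continuous marginals. Choose $\tau_i$ with $\Pr[v_{i,t}>\tau_i]=1/n$, and let $u_i=\mathbb E[v_{i,t}\mid v_{i,t}>\tau_i]>0$. Let $x_t^*$ be the second-phase lottery computed with the thresholds $\tau_i$ and without the stopping rule.

The probability that a fresh item beats a candidate is itself uniform on $[0,1]$. For each agent, some candidate has this probability within $1/k$ of $1/n$, except with probability $(1-1/k)^{k^2}\le e^{-k}$. By Hoeffding's inequality, each trial estimates it to within $1/k$, except with probability $2e^{-2k}$. Outside events of summable probability, every agent thus accepts an item that is beaten with probability within $3/k$ of $1/n$.

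Given such stored items, the unstopped lottery differs from $x_t^*$ independently for each item, with probability at most $3n/k$. By symmetry, $x^*_{i,t}-x^*_{j,t}$ has mean zero. Hoeffding's inequality and Borel–Cantelli show that almost surely, in all but finitely many threshold epochs:

- the two lotteries differ on at most $4nW/k$ items of the second phase;
- all running sums of $x^*_{i,t}-x^*_{j,t}$ in that phase are at most $W/k$.

For large $k$, the stopping rule is then never triggered. The first phases contain $o(T)$ items, so the strong law gives
$$\liminf_T\frac{v_i(A_i^T)}T\ge(1-\gamma)\,\mathbb E[v_{i,t}x^*_{i,t}]\ge(1-\gamma)\Big(1-\frac1e\Big)\frac{u_i}n.\tag{6}$$
For the last inequality, $i$ is above her threshold and wins with probability $(1-(1-1/n)^n)/n$, and her mean value on that event is $u_i$.

Finally, every bundle $B$ of the first $T$ items satisfies
$$v_i(B)\le\tau_i|B|+\sum_{t\le T}(v_{i,t}-\tau_i)^+=\tau_i|B|+\frac{u_i-\tau_i}n\,T+o(T).\tag{7}$$
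In any allocation some agent has at most $T/n$ items, and by (7) her utility is at most $u_iT/n+o(T)$. Since $(1-\gamma)(1-1/e)>1-1/e-\gamma$, comparison with (6) proves the Pareto guarantee.

If the marginals are identical, take all $\tau_i$ equal. Summing (7) over the agents bounds the optimal welfare by $u_1T+o(T)$. Summing (6) then proves the welfare guarantee. ∎
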